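# Reusing the Constraint Sample in Cooperative Stochastic Approximation: Overfitting, and a Remedy by Correlated Tolerances

Claude

*Autonomous unpublished manuscript*

## Abstract

The MCSA algorithm of Basu and Nandy tests expectation constraints on one fixed sample of size $L$ throughout its $N$ iterations. We determine, up to logarithmic factors, how large $L$ must be for the rate $N^{-1/2}$ to hold independently of the dimension. With a constant tolerance, the answer is $N^{3/2}$ if each constraint has its own sample and Slater's condition holds. It is $N^2$ if two constraints share a sample. We then show that $L\approx N$ suffices, without Slater's condition, if the tolerances are drawn in advance from a tree-correlated Gaussian process. The proof rests on a dimension-free bound for the quadratic variation of the iterates.

## 1 Introduction

Consider the convex program

$$
\min_{x\in\mathcal X}\ f(x):=\mathbb E F(x,\xi_0)\quad\text{subject to}\quad g_j(x):=\mathbb E G_j(x,\xi_j)\le 0,\quad j=1,\dots,m. \tag{1}
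$$

Cooperative stochastic approximation, due to Lan and Zhou [13], takes an objective step when the iterate looks feasible and a constraint step otherwise. Basu and Nandy [4] extended it to several constraints under the name MCSA. They draw $L$ observations once, with $L$ proportional to $N$, and use them for every feasibility test.

They justify this reuse by Donsker's theorem, whose constant depends on the dimension. Uniform convergence cannot avoid that dependence [12]. However, MCSA computes its subgradients from fresh data, and it only compares averages over the reused sample with a tolerance. Can these comparisons alone cause overfitting? If so, can a better choice of tolerances prevent it?

Both answers are yes. The table gives the worst-case error over all dimensions, capped at 1 and with logarithmic factors omitted. The first two rows use the best constant tolerance and have matching upper and lower bounds.

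| Tolerances | Test sample | Error | $L$ needed for error $N^{-1/2}$ |
|---|---|---|---|
| constant | separate for each constraint, fixed Slater margin | $N^{-1/2}+N/L$ | $N^{3/2}$ |
| constant | shared by $m\ge2$ constraints | $N^{-1/2}+\sqrt{N/L}$ | $N^2$ |
| tree-correlated | separate, or shared with $m$ bounded | at most $N^{-1/2}+\sqrt N/L$ | $N$ |

Thus, with $L=N$ and any constant tolerance, the error can be of order $1/\log N$ with one constraint and of order 1 with two. Both examples have dimension at most $N$.

For comparison, testing on fresh batches uses $\tilde O(\epsilon^{-4})$ observations to reach accuracy $\epsilon$ [13]. Luo et al. [14] recently reduced this to $\tilde O(\epsilon^{-3})$ for switching methods. The general bound of [3] for adaptively chosen queries also gives $\tilde O(\epsilon^{-3})$ when applied to $\epsilon^{-2}$ tests. Correlated tolerances need $\tilde O(\epsilon^{-2})$ observations per constraint, which is optimal up to logarithms. Primal-dual methods reach this order by other means [18, 19]. We count observations throughout, not function evaluations.

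Several tools come from earlier work. Counting transcripts and attacking a holdout through signs are standard in adaptive data analysis [6, 10]. Tree noise comes from private counting [9, 11], and it was combined with slowly moving iterates for smooth private optimization in [20]. Our hard instances use codes as in [12], coordinatewise amplification as in [1, 2], and storage of the sample in the iterate as in [16] (see also [7]). Those lower bounds let the algorithm minimize or differentiate the sampled functions, whereas ours act through the accept/reject decisions alone.

Section 2 describes the algorithm, Section 3 proves the upper bounds, and Section 4 constructs the hard instances. Section 5 lists open questions.

## 2 MCSA with Correlated Tolerances

We use the Euclidean norm and write $G_0=F$ and $g_0=f$. The letters $c,C$ denote positive absolute constants, $N$ exceeds an absolute constant, and

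$$\gamma=N^{-1/2},\qquad \Lambda=\log(mN).$$

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex with diameter at most 1. Problem (1) is feasible, with solution $x^*$ and finite value $f^*$. Every $G_j(\cdot,\xi)$ is convex and 1-Lipschitz on $\mathbb R^d$, and $|G_j|\le1$ on $\mathcal X$ for $j\ge1$.

Assumption 1 is always in force. The next one is used only where stated.

**Assumption 2 (Slater).** There are $x^\circ\in\mathcal X$ and $\kappa\in(0,1]$ with $g_j(x^\circ)\le-\kappa$ for all $j\ge1$.

The *test sample* consists of $L$ i.i.d. rows $(\tilde\xi_{1,\ell},\dots,\tilde\xi_{m,\ell})$, where $\tilde\xi_{j,\ell}$ is distributed as $\xi_j$. We call it *separate* if its columns are independent, which is automatic for $m=1$, and *shared* if they are identical. Put

$$\hat G_j(x)=\frac1L\sum_{\ell=1}^L G_j(x,\tilde\xi_{j,\ell}),\qquad e_j=\hat G_j-g_j .$$

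> **Algorithm 1 (MCSA [4]).** Input: $x_1\in\mathcal X$, tolerances $\eta_{j,t}$, burn-in $s_0\le N/2$. For $t=1,\dots,N$:
>
> 1. Flag the constraints in $V_t=\{j\ge1:\hat G_j(x_t)>\eta_{j,t}\}$.
> 2. If $V_t=\emptyset$, *accept* and set $j_t=0$. Otherwise *reject* and draw $j_t$ uniformly from $V_t$.
> 3. Take $h_t\in\partial G_{j_t}(x_t,\xi_{j_t,t})$ for a fresh observation $\xi_{j_t,t}$, and set $x_{t+1}=\Pi_{\mathcal X}(x_t-\gamma h_t)$.
>
> Return the average $\hat x$ of the $x_t$ over $\mathcal B=\{s_0\le t\le N:V_t=\emptyset\}$.

We implement step 2 by taking the first flagged index in a fresh uniformly random ordering of $\{1,\dots,m\}$. These orderings and the fresh observations form the *auxiliary randomness*. The error of a point is

$$\operatorname{err}(x)=\max\{f(x)-f^*,\,g_1(x),\dots,g_m(x)\}\in[0,1],$$

and we set $\operatorname{err}(\hat x)=1$ if $\mathcal B=\emptyset$.

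**Definition 1.** Let $p(t)$ be $t$ minus the largest power of 2 dividing $t$. Let the $z_{j,t}$ be independent standard Gaussians, independent of everything else. The *tree-correlated tolerances at level $\epsilon$* are

$$\eta_{j,t}=2\epsilon+Z_{j,t},\qquad Z_{j,0}=0,\qquad Z_{j,t}=Z_{j,p(t)}+\sigma z_{j,t},\qquad \sigma=\frac{\epsilon}{10\Lambda}.$$

## 3 Convergence Analysis

Fix $\epsilon\ge C_0\Lambda\gamma$, where $C_0\ge8$ is a large absolute constant, so that $\gamma\epsilon N\ge8$. We may assume $\epsilon\le1/3$, since the theorems are otherwise trivial. Call step $t$ *sound* if

$$g_j(x_t)\ge\epsilon\ \text{ for } j\in V_t,\qquad g_j(x_t)\le3\epsilon\ \text{ for } j\in\{1,\dots,m\}\setminus V_t .$$

We do not use the convergence theorem of [4], whose proof applies Jensen's inequality to $1/x$ in the wrong direction.

**Proof Overview:** The algorithm succeeds if all steps are sound (Lemma 2), so we study the first unsound step. With a constant tolerance, a constraint reveals much about its own sample only if it is selected often. In that case it is nearly affine on a set containing the current iterate (Lemma 3), and nearly affine functions are hard to overfit. With correlated tolerances, the leakage is governed by the increments $x_t-x_{p(t)}$, and the sum of their squares is small (Lemma 4).

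### 3.1 Supporting Results

The lemmas below are proved in the supplementary material.

**Concentration:** We use Pinelis' inequality [15, Theorem 3.5]. If $D_1,\dots,D_n$ are martingale differences in a Hilbert space and $\|D_i\|\le b$, then

$$\mathbb P\Big(\Big\|\sum_i D_i\Big\|\ge u\Big)\le2\exp\big(-u^2/(2nb^2)\big). \tag{2}$$

Let $\mathcal F_r$ be generated by the test sample, the tolerances and the steps before $r$. Put $h'_r=\mathbb E[h_r\mid\mathcal F_r,j_r]\in\partial g_{j_r}(x_r)$ and $h''_r=\mathbb E[h_r\mid\mathcal F_r]$.

**Lemma 1.** There is an event $\Omega$ of probability at least $1-1/N$ on which the following holds. For both choices $k=h'$ and $k=h''$, all $s\le t\le N+1$ and all $x\in\mathcal X$,

$$\|x_t-x\|^2\le\|x_s-x\|^2-2\gamma\sum_{r=s}^{t-1}\langle k_r,x_r-x\rangle+\tfrac1{32}\max_{s\le r\le t}\|x_r-x\|^2+\gamma\epsilon(t-s). \tag{3}$$

Write $\Gamma_r(x)=g_{j_r}(x_r)-g_{j_r}(x)$, which is at most $\langle h'_r,x_r-x\rangle$. On $\Omega$, inequality (3) gives

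$$\sum_{r=s}^{t-1}\Gamma_r(x)\le\frac{\epsilon N}8+\frac{\epsilon(t-s)}2<\epsilon N. \tag{4}$$

**Lemma 2.** On $\Omega$, if all steps are sound, then $\mathcal B\ne\emptyset$ and $\operatorname{err}(\hat x)\le3\epsilon$.

**Localization:** Slater's condition controls individual iterates.

**Lemma 3.** Suppose Assumption 2 holds, and put $A=C_1\epsilon N\Lambda/\kappa^2$ for a large absolute constant $C_1$. On $\Omega$, if $\tau\le N$ and all steps before $\tau$ are sound, then $\operatorname{err}(x_\tau)\le A/\tau$.

**Quadratic Variation:** The path of the iterates can have length of order $\sqrt N$. Its quadratic variation along any partition is much smaller.

**Lemma 4.** On $\Omega$, if $\tau\le N$ and all steps before $\tau$ are sound, then for all $1\le t_0<t_1<\dots<t_k\le\tau$,

$$\sum_{i=1}^k\|x_{t_i}-x_{t_{i-1}}\|^2\le C\epsilon\sqrt N\Lambda^2 .$$

### 3.2 Main Results

**Theorem 1 (constant tolerance).** Let $\eta_{j,t}=2\epsilon$. Then $\operatorname{err}(\hat x)\le3\epsilon$ with probability at least $1-2/N$ in each of the following cases.

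(a) The test sample is separate, Assumption 2 holds, and $\displaystyle\epsilon\ge C\Big(\frac\Lambda{\sqrt N}+\frac{\Lambda^2N}{\kappa^2L}\Big)$.

(b) The columns have any joint law, and $\displaystyle\epsilon\ge C\Big(\frac\Lambda{\sqrt N}+\sqrt{\frac{N\log(m+1)}L}\Big)$.

*Proof.* Step $t$ is sound if $|e_j(x_t)|\le\epsilon$ for all $j$.

For (b), fix the auxiliary randomness. Then $x_t$ is determined by $j_1,\dots,j_{t-1}$. By Hoeffding's inequality, some step is unsound with probability at most $2mN(m+1)^Ne^{-L\epsilon^2/2}\le1/N$. Lemmas 1 and 2 finish the proof.

For (a), fix $j\ge1$ and $\tau\le N$. Let $\mathcal H$ be the event that $\Omega$ holds, all steps before $\tau$ are sound, and $|e_j(x_\tau)|>\epsilon$. By a union bound and Lemmas 1 and 2, it suffices to prove $\mathbb P(\mathcal H)\le6(mN)^{-3}$. Define the deterministic objects

$$\mathcal K=\{x\in\mathcal X:\operatorname{err}(x)\le A/\tau\},\qquad a\in\arg\min_{\mathcal K}g_j,\qquad v=A/\tau-g_j(a).$$

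The set $\mathcal K$ is convex and contains $x^*$, so $g_j(a)\le0$ and $\epsilon\le v\le2A$. On $\mathcal H$, Lemma 3 gives $x_\tau\in\mathcal K$.

*Counting selections.* Let $U=\{r<\tau:j_r=j\}$, and work on $\mathcal H$. Mixing an accepted $x_r$, $r<\tau$, with weight $3\epsilon/(3\epsilon+\kappa)$ on $x^\circ$ gives a feasible point. Hence $f(x_r)\ge f^*-3\epsilon/\kappa$. It follows that $\Gamma_r(a)\ge-A/\tau-3\epsilon/\kappa$ for every $r<\tau$, accepted or not. For $r\in U$ we have $\Gamma_r(a)\ge-g_j(a)$. By (4),

$$-g_j(a)\,|U|\le\epsilon N+A+3\epsilon N/\kappa\le2A.$$

Since $|U|\le\tau$, this gives $|U|\le3A/v$.

Fix the auxiliary randomness and all columns except the $j$th. At a time outside $U$, the index $j_r$ is the first flagged index different from $j$, or 0 if there is none. Thus $U$ determines $x_\tau$. On $\mathcal H$, therefore, $x_\tau$ belongs to a list of at most $N^{3A/v}$ points of $\mathcal K$, and this list is independent of column $j$.

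*Removing the affine part.* We use the Bregman decomposition of [8]. Choose $\bar\chi\in\partial g_j(a)$ with $\langle\bar\chi,x-a\rangle\ge0$ on $\mathcal K$. Every subgradient of $g_j$ is the mean of a measurable selection of subgradients of $G_j$ [5]. So $\bar\chi=\mathbb E\chi(\xi_j)$ with $\chi(\xi)\in\partial G_j(a,\xi)$. The remainder

$$R(x,\xi)=G_j(x,\xi)-G_j(a,\xi)-\langle\chi(\xi),x-a\rangle$$

lies in $[0,2]$. For $x\in\mathcal K$ its mean is at most $v$, so its variance is at most $2v$.

By (2), outside an event of probability $4e^{-L\epsilon^2/72}$, the sample means of $G_j(a,\cdot)$ and of $\chi$ are both within $\epsilon/3$ of their expectations. By Bernstein's inequality, the sample mean of $R(x,\cdot)$ at a listed point deviates by more than $\epsilon/3$ with probability at most $2e^{-L\epsilon^2/(40v)}$. Therefore

$$\mathbb P(\mathcal H)\le4e^{-L\epsilon^2/72}+2\exp\Big(\frac{3A\Lambda-L\epsilon^2/40}{v}\Big).$$

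For large $C$ the hypothesis gives $L\epsilon^2\ge360A\Lambda$. Since $A\ge1$ and $v\le2A$, the right side is at most $6e^{-3\Lambda}$. ∎

**Theorem 2 (correlated tolerances).** Let $m_*=1$ if the test sample is separate, and $m_*=m$ otherwise. Use the tolerances of Definition 1 with

$$\epsilon\ge C\Big(\frac\Lambda{\sqrt N}+\frac{m_*\Lambda^5\sqrt N}L\Big).$$

Under Assumption 1 alone, $\operatorname{err}(\hat x)\le3\epsilon$ with probability at least $1-3/N$.

*Proof.* Each $Z_{j,t}$ has variance at most $(1+\log_2N)\sigma^2\le\epsilon^2/(33\Lambda)$. Hence all $|Z_{j,t}|\le\epsilon/2$ with probability at least $1-1/N$. Suppose that this event and $\Omega$ hold, and that $\tau$ is the first unsound step. Then $|e_j(x_\tau)|>\epsilon/2$ for some $j$.

Put $\rho_r=\|x_r-x_{p(r)}\|$ if $p(r)>0$, and $\rho_r=1$ otherwise. The intervals $[p(r),r]$ of a given length have disjoint interiors, and there are $O(\Lambda)$ lengths. By Lemma 4,

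$$\sum_{r<\tau}\rho_r^2\le\mathcal E:=C_2\epsilon\sqrt N\Lambda^3. \tag{5}$$

Now fix $j$ and $\tau$. Let $\mathcal A$ be the event (5), and let $\mathcal H=\mathcal A\cap\{|e_j(x_\tau)|>\epsilon/2\}$. By Lemmas 1 and 2, it suffices to prove $\mathbb P(\mathcal H)\le(mN)^{-2}$.

*A change of measure.* Let $J=\{j\}$ for a separate sample, and $J=\{1,\dots,m\}$ otherwise. Condition on the auxiliary randomness and on the columns and tolerances outside $J$. Write $S$ for the columns in $J$. With the convention $e_i(x_0)=0$, define for $i\in J$ and $r<\tau$

$$Y_{i,r}=Z_{i,r}-e_i(x_r),\qquad D_{i,r}=e_i(x_r)-e_i(x_{p(r)}),\qquad y_{i,r}=Y_{i,r}-Y_{i,p(r)}=\sigma z_{i,r}-D_{i,r}.$$

Constraint $i$ is flagged exactly when $g_i(x_r)>2\epsilon+Y_{i,r}$. So each $x_r$ is a function of the entries of $y$ at times before $r$, and this function does not involve $S$.

Let $\mathbb Q$ be the law under which $S$ has its usual distribution and $y$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries independent of $S$. Regard $D$ as a function of $(S,y)$, and put

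$$\mathcal L_k=\exp\Big(-\frac{k\langle y,D\rangle}{\sigma^2}-\frac{k^2\|D\|^2}{2\sigma^2}\Big).$$

Given $S$, the array $D$ is predictable. Hence $d\mathbb P/d\mathbb Q=\mathcal L_1$ and $\mathbb E_{\mathbb Q}\mathcal L_2=1$. Since $\mathcal L_1^2=\mathcal L_2e^{\|D\|^2/\sigma^2}$, two applications of Cauchy–Schwarz give

$$\mathbb P(\mathcal H)^4\le\mathbb Q(\mathcal H)\ \mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathcal A}\,e^{2\|D\|^2/\sigma^2}\big]. \tag{6}$$

*Bounding the two factors.* Under $\mathbb Q$ the trajectory is independent of $S$. Hoeffding's inequality gives $\mathbb Q(\mathcal H)\le2e^{-L\epsilon^2/8}$.

Given $y\in\mathcal A$, the array $D$ is the mean of $L$ independent centered arrays whose $(i,r)$ entries are bounded by $2\rho_r$. Each of these has squared norm at most $4m_*\mathcal E$. The hypothesis on $\epsilon$ gives $L\sigma^2\ge32m_*\mathcal E$, so by (2),

$$\mathbb Q(\|D\|\ge u\mid y)\le2e^{-Lu^2/(8m_*\mathcal E)}\le2e^{-4u^2/\sigma^2}.$$

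The last factor in (6) is therefore at most $1+\int_1^\infty2w^{-2}\,dw=3$. Finally, $L\epsilon^2\ge C^2\Lambda^6$, and so $\mathbb P(\mathcal H)^4\le6e^{-L\epsilon^2/8}\le(mN)^{-8}$. ∎

No choice of tolerances can achieve error $O(N^{-1/2})$ with $L=o(N)$. On $[-\frac12,\frac12]$, take $F=-x$ and $G_1=x+\xi$ with $\xi\in\{\pm\frac14\}$. The subgradients carry no information about $\mathbb E\xi$, and $\operatorname{err}(x)=|x+\mathbb E\xi|$. The algorithm must therefore estimate a Bernoulli mean from $L$ observations, which has minimax error of order $L^{-1/2}$.

## 4 Hard Instances

**Theorem 3.** For every $L\ge1$ and every constant tolerance $\eta\ge0$, there are instances and starting points such that:

(a) with $m=1$, $\displaystyle\ \mathbb E\operatorname{err}(\hat x)\ge c\min\Big\{1,\ \frac1{\sqrt N}+\frac N{L\log N}\Big\}$;

(b) with $m=2$ and a shared sample, $\displaystyle\ \mathbb E\operatorname{err}(\hat x)\ge c\min\Big\{1,\ \frac1{\sqrt N}+\sqrt{\frac NL}\Big\}$.

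The instances satisfy Assumptions 1 and 2 with $\kappa=1/150$ and $d\le N$. All functions are piecewise linear, and the objective is deterministic.

*Proof.* We start with two instances on $[-\frac12,\frac12]$, duplicating the constraint if $m=2$.

- If $F=0$, $G_1=x$ and $x_1=\min\{\eta,\frac12\}$, the iterate never moves, and the error is $x_1$.
- If $F=\gamma x/2$, $G_1=-1$ and $x_1=\frac12$, the iterates stay nonnegative, and the error is at least $\gamma/4$.

We may take the worst of three instances. So it remains to treat $\eta\le1/100$, and to obtain expected error $c\min\{1,N/(L\log N)\}-\eta$ in (a) and $c\min\{1,\sqrt{N/L}\}$ in (b). The symbols introduced below are local to this section.

### 4.1 The Construction

The algorithm will read $K$ bits about the test sample and then write a codeword for them. Let $n=\lfloor N/32\rfloor$, $1\le K\le n/2$, $\nu=\gamma/10$ and $a=\nu\sqrt n\in[\frac1{60},\frac1{50}]$. Let $\mathcal X$ be the ball of radius $\frac12$ about the origin, in the variables $x=(u,y,v)\in\mathbb R\times\mathbb R^{2K}\times\mathbb R^{9n}$.

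The Gilbert–Varshamov bound gives at least $e^{n/2}\ge2^K$ binary words of length $4n$ at mutual distance at least $n$. Assign distinct words $w(b)$ to the strings $b\in\{0,1\}^K$, and put

$$C_b=\{2i-w_i(b):i\le4n\}\cup\{8n+1,\dots,9n\},\qquad z(v)=\frac1{\sqrt n}\sum_{i>8n}v_i,\qquad o_b(v)=\frac1{\sqrt n}\sum_{i\notin C_b}v_i .$$

Let $Y_b\in\mathbb R^{2K}$ have $k$th pair of coordinates $(2\nu,\nu)$ if $b_k=1$, and $(\nu,2\nu)$ otherwise. These vectors have equal norms, less than 1, and $\langle Y_b,Y_{b'}\rangle\le\|Y_b\|^2-\nu^2$ for $b\ne b'$. Set

$$\delta=\frac\nu{10N},\quad\omega=\frac{6\delta}\nu,\quad\alpha_t=3\delta(2K+1-t),\quad\mu=\frac\nu{2N},\quad\mu\nu^2>\beta_1>\dots>\beta_{9n}>\frac{\mu\nu^2}2 .$$

In Section 4.3 we choose functions $q_1,\dots,q_K$ of $\xi$ with values in $[-1,1]$, sets $W_b$ of values of $\xi$, and a number $\Delta\in[0,\frac18]$. Put $\bar q_{2k-1}=q_k$ and $\bar q_{2k}=0$, and define

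$$
\begin{aligned}
\mathsf F(x)&=-(1+\omega)u+\max_{t\le2K}(\alpha_t-y_t)_++\max_{b,\ i\in C_b}\big(\mu\langle Y_b,y-Y_b\rangle+\beta_i-v_i\big)_+,\\
\mathsf G(x,\xi)&=u+\max_{t\le2K}\big(\alpha_t+\delta\bar q_t(\xi)-2y_t\big)_+,\\
H(v,\xi)&=\max_b\ \mathbf 1_{W_b}(\xi)\big(z(v)-o_b(v)-a/2\big)_+,\\
H'(v,\xi)&=\max_b\Big[\big(\mathbf 1_{W_b}(\xi)-\tfrac12+\Delta\big)z(v)-o_b(v)\Big].
\end{aligned}
$$

In both cases $F=\mathsf F/10$. In (a), $G_1=(\mathsf G+H)/10$. In (b), $G_1=\mathsf G/10$ and $G_2=H'/10$. In terms of the unscaled functions, the stepsize is $\nu$ and the tolerance is $\eta'=10\eta$. The starting point is $x_1=(\eta'-\alpha_1,0,0)$.

The unscaled objective and constraints are convex and 6-Lipschitz, and the constraints lie in $[0,\nu]$ at the origin. The point $(-\frac14,\nu\mathbf 1,\nu\mathbf 1_{\{1,\dots,8n\}})$ has Slater margin at least $\frac1{10}\min\{\frac14,4a\}\ge\frac1{150}$. Hence Assumptions 1 and 2 hold. The point $(0,\nu\mathbf 1,0)$ is feasible with $\mathsf F=0$, so $f^*\le0$.

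### 4.2 The Trajectory

Let $\hat P$ be the empirical law of the test sample. Set $b^*_k=1$ if $\sum_\ell q_k(\tilde\xi_\ell)>0$ and $b^*_k=0$ otherwise, and write $W^*=W_{b^*}$.

Call $v$ a *prefix* if it equals $\nu$ on an initial segment of $C_{b^*}$ and 0 elsewhere. For a prefix, $o_{b^*}=0$ and $0\le z\le o_b$ for all $b\ne b^*$. Indeed, $z\le a$, and $z>0$ only when the whole codeword is present, in which case $o_b\ge a$. These relations are linear, so on the convex hull of the prefixes,

$$H=\mathbf 1_{W^*}(\xi)\,(z-a/2)_+,\qquad H'=\big(\mathbf 1_{W^*}(\xi)-\tfrac12+\Delta\big)z. \tag{7}$$

Moreover, $H(\cdot,\xi)$ vanishes near every prefix if $\xi\notin W^*$.

In (a), let $\mathcal G$ be the event that no fresh observation $\xi_{1,t}$, $t\le N$, lies in $W^*$. In (b), let $\mathcal G=\{\hat P(W^*)\le\frac12-\Delta\}$. On $\mathcal G$, as long as $v$ is a prefix, $H$ contributes no gradient and the second constraint is not flagged. We now trace the algorithm on $\mathcal G$. Every point encountered has $|u|\le\frac1{10}+a+3\nu$ and $\|y\|^2+\|v\|^2\le8a^2$, so the projection is inactive.

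*Reading, $t\le2K$.* Inductively, $v=0$, and $y$ agrees with $Y_{b^*}$ before coordinate $t$ and is zero from $t$ onward. Then $\langle Y_b,y-Y_b\rangle\le-\nu^2$ for all $b$, so the last term of $\mathsf F$ vanishes locally. Since $\alpha_1+\delta<\nu/2$ and $\alpha_t-\alpha_{t+1}=3\delta$, piece $t$ is the unique maximizer in each of the two maxima over $t$, and it is positive. An accepted step therefore adds $\nu+6\delta$ to $u$ and sets $y_t=\nu$. A rejected step subtracts $\nu$ from $u$ and sets $y_t=2\nu$.

Suppose $u=\eta'-\alpha_t$ at $t=2k-1$, as is the case at $t=1$. The test statistic is then $\eta'+\delta L^{-1}\sum_\ell q_k(\tilde\xi_\ell)$, so the step is rejected exactly when $b_k^*=1$. The next statistic is $\eta'+\nu+3\delta$ after an acceptance and $\eta'-\nu-3\delta$ after a rejection. The next step thus has the opposite outcome. The two steps write the $k$th pair of $Y_{b^*}$ and increase $u$ by $6\delta$, which continues the induction. At time $2K+1$ the iterate is $(\eta',Y_{b^*},0)$.

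*Writing, $t>2K$.* Suppose $v$ is a prefix with $r$ nonzero entries and $y=(1-r\nu\mu)Y_{b^*}$. All coordinates of $y$ are at least $\nu/2$, so both maxima over $t$ vanish locally. In the last term of $\mathsf F$, the pieces with $b\ne b^*$ are negative, while

$$-\mu\nu^2/2\le\mu\langle Y_{b^*},y-Y_{b^*}\rangle\le0 .$$

If $r<5n$, the unique maximizing piece is therefore $(b^*,i)$, where $i$ is the first unwritten index of $C_{b^*}$, and this piece is positive. An accepted step replaces $r$ by $r+1$. If $r=5n$, the term vanishes locally and $(y,v)$ stays fixed. A rejected step changes only $u$.

The test statistic for the first constraint starts this phase at $\eta'$. It rises by at most $\nu(1+\omega+n^{-1/2})\le2\nu$ at an accepted step and falls by $\nu$ at a rejected one. Hence at least one of any three consecutive steps is accepted, and writing ends within $2K+15n\le N/2$ steps of the start. At least $N/7$ indices of $\mathcal B$ come afterwards, and they have $z=a$.

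In (a), every accepted point satisfies $u\le\eta'-\hat P(W^*)(z-a/2)_+$. The first coordinate of $\hat x$ is thus at most $\eta'-a\hat P(W^*)/14$, and we know that $\mathsf F\ge-(1+\omega)u$ and $f^*\le0$. In (b), $z\ge a/7$ at $\hat x$, and (7) applies there. Write $P$ for the law of $\xi$. Since $\operatorname{err}\ge0$, on $\mathcal G$ we obtain

$$\text{(a)}\quad\operatorname{err}(\hat x)\ge\frac{a\hat P(W^*)}{140}-\eta,\qquad\qquad\text{(b)}\quad\operatorname{err}(\hat x)\ge\frac{a\Delta}{70}\ \text{ if }P(W^*)=\tfrac12. \tag{8}$$

### 4.3 The Distributions

(a) Let $r=\lceil\log_2(2N)\rceil$, $k=\min\{L,\lfloor n/(2r)\rfloor\}$ and $K=kr$. Let $\xi=(I,J)$ be uniform on $\{1,\dots,L\}\times\{0,1\}^r$. Index the $K$ bits by pairs $(i,l)$ with $i\le k$ and $l\le r$, and put

$$q_{i,l}(\xi)=\mathbf 1\{I=i\}J_l,\qquad W_b=\{(i,b_{i,\cdot}):i\le k\}.$$

Since $P(W_b)\le1/(2N)$, the event $\mathcal G$ has probability at least $\frac12$ given the test sample. For each $i\le k$, with probability at least $1/e$ exactly one test observation has $I=i$. That observation then lies in $W^*$. So $\mathbb E\hat P(W^*)\ge k/(eL)$, and (8) gives the required bound.

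(b) Let $K=\min\{L,\lfloor n/2\rfloor\}$, and let $\xi=(I,J)$ be uniform on $\{1,\dots,K\}\times\{\pm1\}$. Put

$$q_k(\xi)=\mathbf 1\{I=k\}J,\qquad W_b=\{(k,1-2b_k):k\le K\},\qquad\Delta=\tfrac18\sqrt{K/L}.$$

Then $P(W_b)=\frac12$. With $T_k=\sum_\ell q_k(\tilde\xi_\ell)$ and $T=\sum_k|T_k|$, we have $\hat P(W^*)=\frac12-T/(2L)$.

Now $\mathbb ET_k^2=L/K$ and $\mathbb ET_k^4\le4(L/K)^2$. Hölder's inequality gives $\mathbb ET\ge\frac12\sqrt{KL}$, and Cauchy–Schwarz gives $\mathbb ET^2\le KL$. By the Paley–Zygmund inequality, $\mathbb P(\mathcal G)=\mathbb P(T\ge\frac14\sqrt{KL})\ge\frac1{16}$. Together with (8), this completes the proof. ∎

## 5 Discussion

Feasibility tests alone can overfit a reused sample, and tests of one constraint can invalidate those of another. Convexity limits the first effect, which accounts for the gap between $N^{3/2}$ and $N^2$. Tolerances drawn before the run recover the sample size proposed in [4] in every dimension, up to logarithmic factors and a factor $m$ for shared samples.

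We have treated the Euclidean setting with uniformly Lipschitz functions, and we have not optimized the logarithms. We do not know whether Theorem 1(a) needs Slater's condition, or what the right dependence on $m$ is in Theorem 2 for a shared sample. The sample size needed when the tolerances are independent across iterations is also open.

## 6 Supplementary Material

### 6.1 Proof of Lemma 1

The projection is nonexpansive, so

$$\|x_{r+1}-x\|^2\le\|x_r-x\|^2-2\gamma\langle h_r,x_r-x\rangle+\gamma^2. \tag{9}$$

For either choice of $k$, the vectors $\zeta_r=h_r-k_r$ are martingale differences of norm at most 2. Apply (2) with a union bound over both choices, all $s<t$ and all $\rho\in\{\gamma,2\gamma,\dots,N\gamma\}$. With probability at least $1-1/N$,

$$\Big\|\sum_{r=s}^{t-1}\zeta_r\Big\|\le C\sqrt{\Lambda(t-s)},\qquad\Big|\sum_{r=s}^{t-1}\langle\zeta_r,x_r-x_s\rangle\mathbf 1\{\|x_r-x_s\|\le\rho\}\Big|\le C\rho\sqrt{\Lambda(t-s)}.$$

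Call this event $\Omega$. Given $x$, let $R=\max_{s\le r\le t}\|x_r-x\|$. Some admissible $\rho\le2R+\gamma$ makes every indicator equal to 1. Hence

$$2\gamma\Big|\sum_{r=s}^{t-1}\langle\zeta_r,x_r-x\rangle\Big|\le C\gamma(R+\gamma)\sqrt{\Lambda(t-s)}\le\frac{R^2}{32}+C'\gamma^2\Lambda(t-s).$$

Summing (9) and using $\epsilon\ge C_0\Lambda\gamma$ gives (3). ∎

### 6.2 Proof of Lemma 2

Let $n=N+1-s_0\ge N/2$. By (4), $\sum_{r=s_0}^N\Gamma_r(x^*)\le3\epsilon n/4$. Every rejected step contributes at least $\epsilon$, so

$$\sum_{r\in\mathcal B}\big(f(x_r)-f^*-\epsilon\big)<0.$$

Thus $\mathcal B\ne\emptyset$. Convexity gives $f(\hat x)\le f^*+\epsilon$ and $g_j(\hat x)\le3\epsilon$ for $j\ge1$. ∎

### 6.3 Proof of Lemma 3

As in [17], we compare later iterates with earlier ones. We may assume $\tau>A$. Then $\theta_0=2\epsilon N/(\kappa\tau)$ and $\theta=10\epsilon/\kappa$ are at most 1.

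First, some accepted $r<\tau$ has $f(x_r)\le f^*+2\theta_0$. Otherwise the point $x=(1-\theta_0)x^*+\theta_0x^\circ$ would satisfy $\Gamma_r(x)\ge\kappa\theta_0$ for every $r<\tau$. The sum of these terms would be at least $\epsilon N$, contradicting (4).

Call an accepted time $q<\tau$ *low* if it minimizes $f(x_r)$ over the accepted times in $[q,\tau)$. Let $n_0=100\epsilon/(\gamma\kappa^2)$.

*Claim.* If $q$ is low and $n=\tau-q\ge n_0$, then some accepted $r\in[q+\kappa n/20,\tau)$ has $f(x_r)\le f(x_q)+2\theta$.

Suppose not, and let $x=(1-\theta)x_q+\theta x^\circ$. Then $f(x)\le f(x_q)+\theta$, and $g_j(x)\le-7\epsilon$ for $j\ge1$. So $\Gamma_r(x)\ge-\theta$ on $[q,\tau)$, and $\Gamma_r(x)\ge8\epsilon$ on $[q+\kappa n/20,\tau)$. At most $\kappa n/20+1\le\kappa n/10$ times of the first interval lie outside the second. Hence all partial sums of $\Gamma_r(x)$ starting at $q$ are at least $-\epsilon n$, and the full sum is at least $6\epsilon n$.

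Also $\|x_q-x\|^2\le\theta^2\le\gamma\epsilon n$. Maximizing (3) over $t\le\tau$ gives $\max_{q\le t\le\tau}\|x_t-x\|^2\le5\gamma\epsilon n$. At $t=\tau$, inequality (3) now gives

$$0\le\big(1-12+\tfrac5{32}+1\big)\gamma\epsilon n,$$

a contradiction. This proves the claim.

Start from the accepted time before $\tau$ with the least objective value. While $n=\tau-q\ge n_0$, replace $q$ by the best accepted time in $[q+\kappa n/20,\tau)$, which is again low. After at most $1+20\kappa^{-1}\log N$ replacements, $\tau-q<n_0$. Since $\operatorname{err}$ is 1-Lipschitz,

$$\operatorname{err}(x_\tau)\le3\epsilon+2\theta_0+2\theta\big(1+20\kappa^{-1}\log N\big)+\gamma n_0\le A/\tau .\qquad∎$$

### 6.4 Proof of Lemma 4

*A single potential.* Define

$$\phi=f+\frac1\epsilon\sum_{j=1}^m(g_j-3\epsilon)_+-\text{const},$$

with the constant chosen so that $\min_{\mathcal X}\phi=0$. Put $w_r=1$ at accepted steps and $w_r=\epsilon/|V_r|$ at rejected ones. For sound $r$ and all $x\in\mathcal X$,

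$$\langle h''_r,x_r-x\rangle\ge w_r\big(\phi(x_r)-\phi(x)\big)-3\epsilon. \tag{10}$$

At an accepted step this holds because the penalty vanishes at $x_r$. At a rejected step, $j_r$ is uniform on $V_r$, so the left side is at least the average of $g_j(x_r)-g_j(x)$ over $V_r$. Soundness gives $g_j(x_r)-3\epsilon\ge(g_j(x_r)-3\epsilon)_+-2\epsilon$ for $j\in V_r$, and the other penalty terms vanish at $x_r$. Finally, $w_r|f(x_r)-f(x)|\le\epsilon$. This proves (10).

Combining (3) and (10), for $s\le t\le\tau$ we have

$$\|x_t-x\|^2\le\|x_s-x\|^2+2\gamma\sum_{r=s}^{t-1}w_r\big(\phi(x)-\phi(x_r)\big)+\tfrac1{32}\max_{s\le r\le t}\|x_r-x\|^2+7\gamma\epsilon(t-s). \tag{11}$$

*Removing the maximum.* Fix $s<t\le\tau$ and put $b=7\gamma\epsilon(t-s)$. Let $q$ minimize $\phi(x_r)$ over $[s,t)$. With $x=x_q$, the sum in (11) is nonpositive on every subinterval. Applying (11) from $q$ and from $s$, and maximizing over the right endpoint, gives

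$$\|x_t-x_q\|^2\le2b,\qquad\max_{s\le r\le t}\|x_r-x_q\|^2\le2\|x_s-x_q\|^2+2b.$$

Therefore

$$\max_{s\le r\le t}\|x_r-x_s\|^2\le8\|x_s-x_q\|^2+8b\le16\|x_t-x_s\|^2+40b.$$

Put $\beta=32\gamma\epsilon$, and $\varphi_r=4\gamma\phi(x_r)\ge0$ for $r<\tau$. Taking $x=x_s$ in (11) gives the first inequality below. Taking $x$ to be a minimizer of $\phi$ gives the second.

$$\|x_t-x_s\|^2\le\sum_{r=s}^{t-1}w_r(\varphi_s-\varphi_r)+\beta(t-s),\qquad\sum_{r<\tau}w_r\varphi_r\le\beta N. \tag{12}$$

*Averaging over shifts.* Divide $[0,\infty)$ into consecutive half-open cells. Cell $r<\tau$ has length $w_r$, and cell $\tau$ is unbounded. Put $\varphi_\tau=0$, and set $x(u)=x_r$ and $\varphi(u)=\varphi_r$ for $u$ in cell $r$. Fix $h>0$. Suppose $u$ and $u+h$ lie in cells $s$ and $t$, and let

$$I(u)=\int_u^{u+h}\big(\varphi(u)-\varphi(u')\big)\,du'.$$

We claim that

$$\|x_t-x_s\|^2\le2I(u)+6\beta(t-s). \tag{13}$$

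This is trivial if $s=t$. If $s<t$ and $\varphi_t\le\varphi_s$, then $I(u)$ is at least the sum in (12), and (13) follows. Otherwise $t<\tau$, and $I(u)$ is at least the corresponding sum for the pair $(s,t+1)$. Then (13) follows from $\|x_t-x_s\|^2\le2\|x_{t+1}-x_s\|^2+2\gamma^2$ and $\gamma^2\le\beta$.

The integral of $I$ telescopes:

$$\int_0^\infty I(u)\,du=\int_0^h\!\int_0^{h'}\varphi(u)\,du\,dh'\le h\beta N.$$

The number $t-s$ counts the cell boundaries in $(u,u+h]$, so its integral over $u$ is at most $hN$. Hence

$$\int_0^\infty\|x(u+h)-x(u)\|^2\,du\le8h\beta N\qquad\text{for every }h>0. \tag{14}$$

*From shifts to partitions.* We finish with the classical dyadic argument that passes from Besov regularity to variation. Let $l_k=2^k\epsilon/(2m)$. Let $x^{(k)}$ be the function obtained by averaging $x(\cdot)$ over each grid interval $[il_k,(i+1)l_k)$. By (14),

$$\|x^{(k)}-x^{(k+1)}\|_{L^2}^2\le\|x-x^{(k+1)}\|_{L^2}^2\le\frac1{l_{k+1}}\int_0^{l_{k+1}}8h\beta N\,dh=8l_k\beta N.$$

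So the values of $x^{(k)}-x^{(k+1)}$ on the grid intervals of length $l_k$ have squared norms summing to at most $8\beta N$. An increasing sequence of times enters and leaves each interval at most once. Along any such sequence, the squared increments of $x^{(k)}-x^{(k+1)}$ therefore sum to at most $32\beta N$.

Every cell has length at least $2l_0$. So cell $t$ contains a point $u_t<N+1$ with $x^{(0)}(u_t)=x_t$. For some $k_*=O(\Lambda)$, the function $x^{(k_*)}$ is constant on $[0,N+1)$. Minkowski's inequality over the levels $k<k_*$ gives

$$\sum_i\|x_{t_i}-x_{t_{i-1}}\|^2\le32\beta Nk_*^2\le C\epsilon\sqrt N\Lambda^2 .\qquad∎$$
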